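# Near-Square-Root Regret Against Any Policy Class in Finite-Horizon Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic reinforcement learning with states in $[0,1]^d$, finitely many actions, and transitions that are Hölder continuous in total variation. There are three results. First, we give an algorithm whose regret over $K$ episodes of length $H$, against the best member of an arbitrary finite policy class $\Pi$, is $H^{7/2}K^{1/2+o(1)}\sqrt{\ln|\Pi|}$. This holds in every dimension and for every Hölder exponent, with no assumption on $\Pi$ and no continuity of the rewards. Second, we deduce that the rate $T^{2/3}$ associated with discretization comes from the complexity of the optimal policy. When that policy is simple, the exponent drops to $1/2$. Third, we show that the leading constant must be exponential in the dimension.

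## I. Introduction

A standard model of continuous reinforcement learning assumes that nearby states have similar rewards and transition laws. Ortner and Ryabko [1] and Lakshmanan et al. [2] studied it for the average reward, and Qian et al. [3] gave an implementable algorithm.

Gampa, Kondamudi and Lakshmanan [4] considered the finite horizon. They cut $[0,1]$ into $n$ intervals and run UCBVI [5] on the intervals. Their bound after $T$ steps has a discretization term of order $n^{-\alpha}T$ and a leading statistical term of order $\sqrt{nT}$. It assumes that the aggregated transition samples are unbiased. They also argue that discretization forces regret $\Omega(T^{2/3})$, using an example whose optimal action changes inside every interval.

Their discretization term pays for two things: a grid policy may be suboptimal, and the grid dynamics are not Markov. Their lower bound exploits only the first. We ask whether the second has to be paid for. More generally, can a learner compete with a class of policies at a cost governed by the size of that class, as in contextual bandits?

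Later work on continuous problems does not answer this. For Lipschitz problems, discretized Q-learning has regret of order $K^{(d+1)/(d+2)}$ [6], [7]. Better exponents are known when the rewards and transitions are smoother [8], [9]. These bounds depend on the difficulty of learning a value function or a model.

For general policy classes, importance sampling [10], [11] gives regret of order $H\sqrt{A^HK\ln|\Pi|}$ with $A$ actions. For transitions of low rank, Dann et al. [12] obtain sample bounds exponential in the rank. Jia et al. [13] obtain polynomial sample bounds for classes with a special combinatorial structure. Krishnamurthy, Li and Sekhari [14] prove lower bounds exponential in $H$, even for classes containing an optimal policy and with access to a simulator.

We show that Hölder continuity of the transitions alone gives the contextual bandit rate $\sqrt{K\ln|\Pi|}$, up to a factor $H^{7/2}K^{o(1)}$. To our knowledge, no earlier bound in this model is polynomial in $H$ and has this exponent of $K$. The result is statistical: the algorithm enumerates $\Pi$.

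Several ingredients are borrowed. The sampling routine is EXP4 [11] with Neu's implicit exploration [15]. Limiting the memory of importance weights appears in [16], [17], and forgetting through contraction of the transitions appears in [18]. Correcting a measure to match prescribed averages is used in aggregation methods for Markov chains [19] and in policy evaluation [20]. The main new device is a *balanced handover* between two policies, which provides randomized data at almost no cost in reward.

## II. Terminology and Problem Definition

The state space is $S=[0,1]^d$ with the maximum norm $|\cdot|$, and there are $A\ge2$ actions. We write $x=(s,a)$ for a state-action pair. Each episode starts from an independent draw of an unknown law $p_0$. At step $h\le H$, the pair $x_h$ produces a random reward $R_h\in[0,1]$ with mean $r_h(x_h)$ and a next state with law $p_h(\cdot|x_h)$. Both $r_h$ and $p_h$ are unknown.

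All maps are measurable. The norm $\|\cdot\|$ of a signed measure is its total variation ($\ell_1$) norm.

**Assumption 1.** There are known $L\ge1$ and $\alpha\in(0,1]$ such that, for all $h,s,s',a$,
$$\|p_h(\cdot|s,a)-p_h(\cdot|s',a)\|\le L|s-s'|^\alpha .$$

This is the transition assumption of [1], [4]. Put $D=d/\alpha\ge1$.

Let $J(\pi)$ be the expected total reward of a policy, $J^*$ its supremum, and $Q_h^*$ the optimal action-value function. The learner is given a finite class $\Pi$ of deterministic Markov policies $\pi=(\pi_1,\dots,\pi_H)$. In episode $k$ it plays a policy $\pi^k$, which may be randomized and depend on the history. Define
$$\mathrm{Regret}_\Pi(K)=\sum_{k=1}^K\Big(\max_{\pi\in\Pi}J(\pi)-J(\pi^k)\Big).$$
The regret against the optimal value is
$$\mathrm{Regret}(K)=K\Big(J^*-\max_{\pi\in\Pi}J(\pi)\Big)+\mathrm{Regret}_\Pi(K).\tag{1}$$

A policy *agrees* with a sequence of pairs if it would choose each listed action at the corresponding state and step.

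## III. Algorithm

The algorithm repeatedly evaluates all remaining policies to accuracy $\varepsilon$, discards the poor ones, and halves $\varepsilon$. Each evaluation should take about $\varepsilon^{-2}$ episodes, at an average regret of $O(\varepsilon)$. It has three parts.

1. Importance weights estimate expectations over short stretches of an episode.
2. Handovers let such a stretch begin in the middle of an episode.
3. Repeated matching of cell probabilities joins the stretches together.

### A. Grid and stages

Fix an integer $\ell\ge18D$ and $\varepsilon\in(0,H]$. Put
$$\zeta=\frac{(\varepsilon/H^3)^{2/\ell}}{LA^\ell},\qquad \eta=\zeta^3,\qquad m=\lfloor\zeta^{-2}\rfloor .$$
In particular $\zeta\le A^{-\ell}\le2^{-18}$.

Cut $S$ into $\lceil(L/\eta)^{1/\alpha}\rceil^d$ equal cubes. A *cell* is a cube together with an action. There are $M\le A(2L/\eta)^D$ cells, and two pairs in one cell have transition laws within $\eta$. Fix a point $\bar x_c$ in each cell $c$, and put
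$$\tau=\frac{\varepsilon}{3\ell H^2M},\qquad \Delta=\frac{\eta\tau}{7\ell M},\qquad \xi=\frac{\Delta}{7HM}.$$

Add a step $0$ with a single pair $x_0$, which forms one cell and has transition law $p_0$. Pad the episode to a multiple of $\ell$ steps, using a fixed state, a fixed action and zero rewards.

*Stage* $j$, for $0\le j<\lceil H/\ell\rceil$, starts from $x_{j\ell}$ and generates the *segment* $y=(x_{j\ell+1},\dots,x_{(j+1)\ell})$. Let $P_j^\pi(x,\cdot)$ be the law of this segment when $x_{j\ell}=x$ and $\pi$ is followed. For a measure on segments, $\mathrm{end}(\cdot)$ denotes the marginal of the last pair.

### B. Handovers

The obvious way to start a stretch in a cell $c$ is to reach $c$ with one policy $\sigma$ and then switch to another policy $\pi$. This can be too expensive. For example, the two policies may visit different points of $c$. From the point visited by $\sigma$, there may be a probability of order $\eta$ of entering a state where $\pi$ acts badly. Both policies can be optimal while the switch loses order $\eta$, which may far exceed $\varepsilon$.

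We therefore switch only after the policies have agreed for $\ell$ steps, and only with a carefully chosen probability. The handover from $\sigma$ to $\pi$ and the handover from $\pi$ to $\sigma$ then occur at almost identically distributed states. What one loses, the other gains.

### C. The procedures

The first routine receives experiments indexed by a subset of $\Pi$. Experiment $\pi$ returns an observation in a known set $O_\pi$. The parameters $N,B,\Lambda$ are set in (6).

**Algorithm 1 (Sample).** Put $\gamma=\sqrt{\Lambda/(NB)}$ and let $q_1$ be uniform on the experiments. For $k=1,\dots,N$:

1. Draw an experiment from $q_k$, run it, and observe $o_k$.
2. With $Q_k(o)=q_k\{\pi:o\in O_\pi\}$, put $W_k(\pi)=\mathbf 1\{o_k\in O_\pi\}/(Q_k(o_k)+\gamma)$.
3. Put $q_{k+1}(\pi)\propto q_k(\pi)e^{-\gamma W_k(\pi)}$.

Estimate the mean of a function $f$ under experiment $\pi$ by $N^{-1}\sum_kW_k(\pi)f(o_k)$.

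The second routine maintains, for each $\pi$, two nonnegative measures for $x_{j\ell}$. The measure $\lambda_j^\pi$ approximates its law under $\pi$. The measure $\kappa_j^\pi$ is a replacement with shorter memory that is being built. Both are stored only through the known weights in formula (5) below.

Let $f\in[0,1]$ be a function of $x_{j\ell}$, the next segment and its rewards. Write
$$\lambda_j^\pi[f]=\int\lambda_j^\pi(dx)\,\mathbb E^\pi[f\mid x_{j\ell}=x],$$
and likewise for other measures indexed by $\pi$. A *query* asks for at most $3M^2|\Pi|$ values $\lambda_j^\pi[f]$ or $\kappa_j^\pi[f]$ for each $\pi$. Answers are clipped to $[0,4]$ and marked with hats. A ratio with denominator zero is read as $+\infty$.

**Algorithm 2 (Evaluate).** The input is $\Pi,\varepsilon,\delta$. Let $\lambda_0^\pi$ be the unit mass at $x_0$, and let $\kappa_0^\pi=0$. In each stage $j$, do the following.

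**Step 1: Groups.** Query the cell masses $\hat\lambda^\pi(c)$ and $\hat\kappa^\pi(c)$. Also query $\lambda_j^\pi[f]$ for $f$ the average of the segment's $\ell$ rewards, and let $\hat r_j^\pi$ be $\ell$ times the answer.

Call $c$ *live* for $\pi$ if $\hat\lambda^\pi(c)\ge\tau$, and let $\chi_j^\pi$ be the indicator of the live cells. For each cell $c$ and each $z\in\{\tau,2\tau,4\tau,\dots\}$ with $z\le4$, form the group
$$G(c,z)=\{\pi: z\le\hat\lambda^\pi(c)<2z\}.$$

Let $\mu_j^\pi$ be the law of $x_{j\ell}$ under $\pi$, restricted to the event that $\chi_i^\pi(x_{i\ell})=1$ for all $i<j$. For $\pi\in G(c,z)$, define a measure on segments by
$$\varphi^\pi=(\mathbf 1_c\,\mu_j^\pi)P_j^\pi/\hat\lambda^\pi(c).$$
To estimate $\varphi^\pi(f)$, query $\lambda_j^\pi[\mathbf 1_cf]$ and divide by $\hat\lambda^\pi(c)$. Steps 2 and 3 treat all groups in parallel.

**Step 2: Leaders.** Start with an empty list. While it has fewer than $m$ members, look for a policy $\pi$ in the group such that the segments with which no listed policy agrees have estimated $\varphi^\pi$-mass above $2\zeta$. Append such a policy, or stop if there is none.

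The listed policies are the *leaders*. For a leader $\sigma$, let $Y_\sigma$ be the set of segments for which $\sigma$ is the first leader that agrees.

**Step 3: Balancing.** For all $\sigma,\pi$ in the group, put $\omega_0^{\sigma\pi}=1$. For $i=1,\dots,\ell$, let
$$\bar\omega_i^{\sigma\pi}(y)=\omega_{i-1}^{\sigma\pi}(y)\,\mathbf 1\{\sigma\text{ and }\pi\text{ choose the same action at }s_{j\ell+i}\}.$$
Let $\rho_i^{\sigma\pi}$ be the marginal of $x_{j\ell+i}$ under $\bar\omega_i^{\sigma\pi}\varphi^\sigma$. Estimate its cell masses. With $c'$ the cell of $x_{j\ell+i}$, put
$$\omega_i^{\sigma\pi}(y)=\bar\omega_i^{\sigma\pi}(y)\min\{1,\hat\rho_i^{\pi\sigma}(c')/\hat\rho_i^{\sigma\pi}(c')\}.$$

The *handover policy* $\sigma\triangleright\pi$ follows $\sigma$ through step $(j+1)\ell$. It then hands over to $\pi$ with probability
$$\frac{z}{\hat\lambda^\sigma(c)}\,\mathbf 1_c(x_{j\ell})\,\omega_\ell^{\sigma\pi}(y)\prod_{i<j}\chi_i^\sigma(x_{i\ell}),$$
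and otherwise continues with $\sigma$. The law of $y$, restricted to the event of a handover, is therefore
$$z\,\omega_\ell^{\sigma\pi}\varphi^\sigma.\tag{2}$$
For $c$ live for $\pi$, sum over the leaders of its group to define
$$\psi_{j,c}^\pi=\mathrm{end}\Big(\sum_\sigma\mathbf 1_{Y_\sigma}\,\omega_\ell^{\sigma\pi}\varphi^\sigma\Big).\tag{3}$$

**Step 4: Thinning and refilling.** For each $\pi$ and each live cell, put
$$\theta_j^\pi(c)=\min\{1,\hat\lambda^\pi(c)/\hat\kappa^\pi(c)\},\qquad u_j^\pi(c)=(\hat\lambda^\pi(c)-\hat\kappa^\pi(c))_+ .$$
On other cells put $\theta_j^\pi=1$ and $u_j^\pi=0$. Define
$$\lambda'=\mathrm{end}\big((\chi_j^\pi\lambda_j^\pi)P_j^\pi\big),\qquad
\kappa'=\mathrm{end}\big((\chi_j^\pi\theta_j^\pi\kappa_j^\pi)P_j^\pi\big)+\sum_{c\text{ live}}u_j^\pi(c)\psi_{j,c}^\pi.\tag{4}$$
Set $(\lambda_{j+1}^\pi,\kappa_{j+1}^\pi)=(\kappa',0)$ if $\ell$ divides $j+1$. Otherwise set it to $(\lambda',\kappa')$.

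**Output.** After the last stage, return $\hat J(\pi)=\sum_j\hat r_j^\pi$.

**Answering a query.** For $j<\ell$ we have $\lambda_j^\pi[f]=\mathbb E^\pi[wf]$, where $w$ is a known product of indicators $\chi$. We estimate this by running Sample on the policies of $\Pi$ themselves.

In every other case, unroll (4) and use (2) and (3). The requested value equals
$$\sum_{i\in I}\sum_{c\text{ live}}\frac{u_i^\pi(c)}{z}\sum_\sigma\mathbb E^{\sigma\triangleright\pi}\big[\mathbf 1\{\text{handover},\ y\in Y_\sigma\}\,w_i^\pi f\big].\tag{5}$$
Here $I$ consists of at most $\ell$ stages with $j-2\ell<i<j$. The level $z$, the leaders $\sigma$, the handover and the segment $y$ refer to the stage-$i$ group of $(\pi,c)$. The factor $w_i^\pi\in[0,1]$ is a known product of the $\chi$'s and $\theta$'s of stages between $i$ and $j$.

For each such stage, group and leader $\sigma$, we run Sample afresh on the experiments $\sigma\triangleright\pi$, with $\pi$ ranging over the group. We substitute the estimates into (5). **Each episode of $\sigma\triangleright\pi$ is immediately followed by an episode of $\pi\triangleright\sigma$, whose data are discarded.**

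There are $V\le\log_2(8/\tau)$ levels $z$. Each stage makes at most $1+m+\ell\le2m$ queries, and each query makes at most $3\ell MVm$ calls to Sample. The total number of calls is thus at most $\mathcal N=6H\ell MVm^2$. We set
$$B=2A^{2\ell^2},\qquad\Lambda=\ln\frac{7M^2|\Pi|^2\mathcal N}{\delta},\qquad N=\Big\lceil25B\Lambda\Big(\frac{2\ell Mm}{\xi}\Big)^2\Big\rceil.\tag{6}$$

**Algorithm 3 (Main algorithm).** For $i=1,\dots,\lfloor\log_2\sqrt K\rfloor$:

1. Run Evaluate on the remaining policies, with accuracy $\varepsilon_i=H2^{-i}$ and failure probability $\delta/K$.
2. Keep the policies whose estimate is within $2\varepsilon_i$ of the largest.

Afterwards, play any remaining policy. Stop as soon as $K$ episodes have been played.

## IV. Results

The regret analysis rests on the following guarantee.

**Proposition 1.** Let $\delta\le1/2$. For an absolute constant $C_0$, Evaluate uses at most
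$$H^7L^{C_0D}A^{C_0\ell^2}(H^3/\varepsilon)^{C_0D/\ell}\;\frac{\ln(|\Pi|/\delta)}{\varepsilon^2}$$
episodes. With probability at least $1-\delta$, both of the following hold.

1. $|\hat J(\pi)-J(\pi)|\le\varepsilon$ for all $\pi\in\Pi$.
2. Every episode either plays a member of $\Pi$, or belongs to a consecutive pair whose values sum to at least $J(\sigma)+J(\pi)-\varepsilon$ for some $\sigma,\pi\in\Pi$.

We bound in turn the sampling error, the cost of handovers and the discretization error. We first record three elementary facts.

**Lemma 1.**

(a) $(12\zeta)^\ell\le M\xi$.

(b) Let $P$ be a transition kernel $p_h$ or a segment kernel $P_j^\pi$. For every signed measure $\rho$,
$$\Big\|\rho P-\sum_c\rho(c)P(\bar x_c,\cdot)\Big\|\le\eta\|\rho\|.$$

(c) Let $g_1,g_2\ge0$ have nonnegative estimates $\hat g_1,\hat g_2$ with errors at most $t$. Put $g_1'=g_1\hat g_2/\hat g_1$ if $\hat g_1>\hat g_2$, and $g_1'=g_1+\hat g_2-\hat g_1$ otherwise. Then
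$$|g_1'-g_2|\le2t,\qquad|g_1'-g_1|\le|g_1-g_2|+2t.$$

*Proof.* (a) We have $M\xi=\varepsilon\zeta^3/(147\ell^2H^3M^2)$ and $M^2\le A^2(2L)^{2D}\zeta^{-6D}$. Also $\ell-6D-3\ge\ell/2$ and $\zeta^{\ell/2}=(\varepsilon/H^3)(LA^\ell)^{-\ell/2}$. It therefore suffices that
$$12^\ell\cdot147\ell^2A^2(2L)^{2D}\le(LA^\ell)^{\ell/2}.$$
Since $\ell\ge18D$, the left side is at most $240^\ell A^2L^{2D}$ and the right side is at least $256^\ell A^2L^{2D}$.

(b) Rows of $p_h$ in one cell differ by at most $\eta$. The same holds for $P_j^\pi$, because a common kernel is applied after the first transition. Integrate against $|\rho|$.

(c) In both cases $g_1'-\hat g_2$ equals $g_1-\hat g_1$ times a number in $[0,1]$. Both claims follow by the triangle inequality. ∎

### A. Bounding the sampling error

**Lemma 2.** Suppose there is a measure $\nu$ of mass at most $B$ such that experiment $\pi$ has observation law $\mathbf 1_{O_\pi}\nu$ for every $\pi$. Let $\Lambda\ge\ln|\Pi|$ and $N\ge B\Lambda$. Fix $F$ pairs $(\pi,f)$ with $f\in[0,1]$. With probability at least $1-(2F+1)e^{-\Lambda}$, all their estimates from Sample have error at most $5\sqrt{B\Lambda/N}$.

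*Proof.* Put $t=\sqrt{B\Lambda/N}\le1$, so that $\gamma B=\Lambda/(\gamma N)=t$. Given the past, $o_k$ has law $Q_k\nu$. For $g\in[0,1]$ and $Q>0$,
$$\frac{\gamma g}{Q+\gamma}\le\frac{\gamma g/Q}{1+\gamma g/Q}\le\ln(1+\gamma g/Q).$$
Hence, for a function $g\in[0,1]$, the conditional mean of $\exp\big(\gamma g(o_k)/(Q_k(o_k)+\gamma)\big)$ is at most $e^{\gamma\nu(g)}$. By Markov's inequality, except with probability $e^{-\Lambda}$,
$$\frac1N\sum_k\frac{g(o_k)}{Q_k(o_k)+\gamma}\le\nu(g)+t.\tag{7}$$
Apply this to $g=1$, and to $f\mathbf 1_{O_\pi}$ and $(1-f)\mathbf 1_{O_\pi}$ for each pair. In particular, no estimate is too large by more than $t$.

Put $U_k=1/(Q_k(o_k)+\gamma)$. The $q_k$-average of $W_k$ is $1-\gamma U_k$, and that of $W_k^2$ is at most $U_k$. Use $e^{-u}\le1-u+u^2/2$ in the product of the normalizing constants of the updates. This gives, for every $\pi$,
$$\sum_kW_k(\pi)\ge N-\frac{3\gamma}2\sum_kU_k-\frac\Lambda\gamma .$$
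By (7) with $g=1$, we have $\gamma N^{-1}\sum_kU_k\le t+\gamma t\le2t$. Thus $N^{-1}\sum_kW_k(\pi)\ge1-4t$. Subtracting (7) for $(1-f)\mathbf 1_{O_\pi}$ shows that no estimate is too small by more than $5t$. ∎

The hypothesis of Lemma 2 holds in every call. Consider a stage-$j$ query and a stage-$i$ leader $\sigma$. The observation consists of the trajectory and rewards through step $(j+1)\ell$, a uniform random number used to decide on the handover, and the decision.

Through step $(i+1)\ell$, all experiments follow $\sigma$. Define $\nu$ by continuing with the true dynamics and summing over both decisions and all later actions. Its mass is $2A^{(j-i)\ell}\le B$. Let $O_\pi$ contain the observations whose decision and later actions are those that $\sigma\triangleright\pi$ would choose. Then experiment $\pi$ has law $\mathbf 1_{O_\pi}\nu$. For a call on $\Pi$ itself, sum over all actions in the at most $\ell^2$ observed steps.

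The functions in each call are determined before that call. By (6) and a union bound, with probability at least $1-\delta$ all calls have error at most $\xi/(2\ell Mm)$. In (5) we have $u_i^\pi(c)<2z$, so **every query has error at most $\xi$ before clipping**. We work on this event for the rest of the section.

### B. Bounding the cost of handovers

We will prove by induction on $j$ that, for every $\pi$,
$$\|\lambda_j^\pi-\mu_j^\pi\|\le6\lfloor j/\ell\rfloor M\xi,\qquad
\|\kappa_j^\pi-\lambda_j^\pi\|\le2(12\zeta)^{j\bmod\ell}+4M\xi.\tag{8}$$

Suppose (8) holds at stage $j$. Both measures then have mass at most $4$, so clipping does not increase errors. Each answer about $\lambda_j^\pi[f]$ is within $\xi+6HM\xi\le\Delta$ of $\mu_j^\pi[f]$.

In a group $G(c,z)$, estimates of $\varphi^\pi(f)$ therefore have error at most
$$t_z:=\Delta/z\le\eta/(7\ell M).$$
The mass of $\varphi^\pi$ is within $t_z$ of $1$. Lemma 1(b) gives
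$$\|\varphi^\pi-P_j^\pi(\bar x_c,\cdot)\|\le(1+t_z)\eta+t_z\le2\eta.\tag{9}$$

**Lemma 3.** Suppose (8) holds at stage $j$, and let $\sigma,\pi\in G(c,z)$. Then
$$\big|J(\sigma\triangleright\pi)+J(\pi\triangleright\sigma)-J(\sigma)-J(\pi)\big|\le\varepsilon,\tag{10}$$
$$\int\big(\mathbf 1\{\pi\text{ agrees with }y\}-\omega_\ell^{\sigma\pi}(y)\big)\,\varphi^\sigma(dy)\le6\eta.\tag{11}$$
The integrand in (11) is nonnegative $\varphi^\sigma$-almost everywhere.

*Proof.* Let $E_i=\|\rho_i^{\sigma\pi}-\rho_i^{\pi\sigma}\|$. On states where the two policies choose the same action, the first marginals of $P_j^\sigma(\bar x_c,\cdot)$ and $P_j^\pi(\bar x_c,\cdot)$ coincide. Hence $E_1\le4\eta$ by (9).

In each cell, Step 3 thins only the measure with the larger estimate. By Lemma 1(c), it removes total mass at most $E_i+2Mt_z$. Afterwards the two measures differ by at most $2t_z$ in the mass of each cell, and by at most $2E_i+2Mt_z$ in norm.

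Both next measures are obtained by the same operation: make a transition, keep the states where the policies agree, and attach their common action. Lemma 1(b) gives
$$E_{i+1}\le2Mt_z+\eta(2E_i+2Mt_z)\le2\eta E_i+3Mt_z.$$
It follows that $E_i\le2(2\eta)^i+4Mt_z$.

Under $\varphi^\sigma$, the integrand in (11) lies between $0$ and $\sum_i(\bar\omega_i^{\sigma\pi}-\omega_i^{\sigma\pi})$. Its integral is therefore at most the total mass removed by thinning, which is at most
$$\sum_{i=1}^\ell(E_i+2Mt_z)\le5\eta+6\ell Mt_z\le6\eta.$$

For (10), put $\rho^{\sigma\pi}=\mathrm{end}(\omega_\ell^{\sigma\pi}\varphi^\sigma)$. We have shown that
$$\|\rho^{\sigma\pi}-\rho^{\pi\sigma}\|\le2E_\ell+2Mt_z\le4(2\eta)^\ell+10Mt_z.$$
Let $v^\pi(x)\in[0,H]$ be the expected reward after step $(j+1)\ell$ when $x_{(j+1)\ell}=x$ and $\pi$ is followed. By (2),
$$J(\sigma\triangleright\pi)-J(\sigma)=z\int(v^\pi-v^\sigma)\,d\rho^{\sigma\pi}.$$
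Add the same identity with $\sigma$ and $\pi$ exchanged. Using $z\le4$ and Lemma 1(a), the left side of (10) is at most
$$zH\|\rho^{\sigma\pi}-\rho^{\pi\sigma}\|\le H\big(16(2\eta)^\ell+10M\Delta\big)\le26HM\Delta\le\varepsilon.\qquad∎$$

### C. Bounding the discretization error

We first show that handovers approximately reproduce one stage of every policy.

**Lemma 4.** Suppose (8) holds at stage $j$, and let $c$ be live for $\pi$. Then
$$\big\|\psi_{j,c}^\pi-\mathrm{end}\big(P_j^\pi(\bar x_c,\cdot)\big)\big\|\le11\zeta.$$

*Proof.* Let $\nu_c$ be the measure on segments obtained by starting at $\bar x_c$ and summing over all actions. Its mass is $A^\ell\le1/\zeta$. For every policy $\sigma$, the law $P_j^\sigma(\bar x_c,\cdot)$ is the restriction of $\nu_c$ to the segments with which $\sigma$ agrees.

Call a segment *covered* if some leader agrees with it. By (9), each new leader covers additional $\nu_c$-mass at least $2\zeta-3\eta\ge\zeta$.

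If Step 2 stops with fewer than $m$ leaders, the uncovered segments have $P_j^\pi(\bar x_c,\cdot)$-mass at most $2\zeta+3\eta\le3\zeta$. If it stops with $m$ leaders, their entire $\nu_c$-mass is at most $1/\zeta-m\zeta\le\zeta$.

For each leader $\sigma$, (9) and (11) give
$$\big\|\mathbf 1_{Y_\sigma}\omega_\ell^{\sigma\pi}\varphi^\sigma-\mathbf 1_{Y_\sigma}P_j^\pi(\bar x_c,\cdot)\big\|\le8\eta.$$
The sets $Y_\sigma$ partition the covered segments. The total error is at most $8m\eta+3\zeta\le11\zeta$. ∎

The error $11\zeta$ can be much larger than $\varepsilon$. However, in (4) it is multiplied by the refilled mass, which is controlled by the current error. This yields a contraction.

**Lemma 5.** The bounds (8) hold at every stage.

*Proof.* They hold at $j=0$. Suppose they hold at $j$. Fix $\pi$, drop the indices, and put $e=\|\kappa-\lambda\|$. By Lemma 1(c),
$$|\theta(c)\kappa(c)+u(c)-\lambda(c)|\le2\xi\quad\text{for live }c,$$
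$$\|\kappa-\theta\kappa\|+\sum_cu(c)\le e+2M\xi.$$

In $\kappa'-\lambda'$, replace each row of $P_j^\pi$ by the row at $\bar x_c$, and replace each $\psi_{j,c}^\pi$ by the last marginal of that row. The resulting measure has norm at most $2M\xi$. Lemmas 1(b) and 4 bound the effect of the replacements:
$$\begin{aligned}\|\kappa'-\lambda'\|&\le2M\xi+\eta\|\theta\kappa-\lambda\|+11\zeta\sum_cu(c)\\&\le2M\xi+\eta e+11\zeta(e+2M\xi)\\&\le12\zeta e+3M\xi\\&\le2(12\zeta)^{(j\bmod\ell)+1}+4M\xi.\end{aligned}$$

Also $\mu_{j+1}=\mathrm{end}((\chi\mu_j)P_j^\pi)$, so $\|\lambda'-\mu_{j+1}\|\le\|\lambda_j-\mu_j\|$. This proves (8) at $j+1$ when $\ell$ does not divide $j+1$.

If $\ell$ divides $j+1$, Lemma 1(a) gives $\|\kappa'-\lambda'\|\le6M\xi$. Since $\lambda_{j+1}=\kappa'$, the first bound in (8) follows. The second holds because $\kappa_{j+1}=0$ and $\|\lambda_{j+1}\|\le1+6HM\xi\le2$. ∎

*Proof of Proposition 1.* Claim 2 follows from Lemmas 3 and 5.

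For claim 1, a cell that is not live for $\pi$ has $\mu_j^\pi(c)\le\tau+\Delta\le2\tau$. Thus $\mu_j^\pi$ is dominated by the true law of $x_{j\ell}$ and lacks mass at most $2HM\tau$. Each segment has total reward at most $\ell$, and there are at most $H$ stages. Hence
$$|\hat J(\pi)-J(\pi)|\le H\ell(\Delta+2HM\tau)\le3\ell H^2M\tau=\varepsilon.$$

The number of episodes is at most
$$2N\mathcal N=O\big(H^7A^{2\ell^2}\ell^7M^9m^4\eta^{-2}V\Lambda/\varepsilon^2\big).$$
We have $D\le\ell\le1/\zeta$, $M\le\zeta^{-4D}$ and $H^2\le H^3/\varepsilon\le\zeta^{-\ell/2}$. It follows that $V$ and $\Lambda/\ln(|\Pi|/\delta)$ are at most $\zeta^{-O(1)}$. The count is therefore at most
$$H^7A^{2\ell^2}\zeta^{-O(D)}\ln(|\Pi|/\delta)/\varepsilon^2.$$
Substituting the value of $\zeta$ and using $D\le\ell$ gives the stated bound. ∎

## V. Upper Bound on Regret

**Theorem 1.** There is an absolute constant $C$ with the following property. Under Assumption 1, let $\Pi$ be any finite class of deterministic Markov policies, let $\ell\ge18d/\alpha$ be an integer, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 3 satisfies
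$$\boxed{\ \mathrm{Regret}_\Pi(K)\le H^{7/2}\,L^{CD}A^{C\ell^2}\,K^{\frac12+\frac{CD}{\ell}}\sqrt{\ln(|\Pi|/\delta)}\ }$$
In particular, the choice $\ell=\lceil\max\{18D,(D\ln K/\ln A)^{1/3}\}\rceil$ gives
$$\mathrm{Regret}_\Pi(K)\le\Gamma_K\,H^{7/2}\sqrt{K\ln(|\Pi|/\delta)},$$
where, with absolute implied constants,
$$\Gamma_K=L^{O(D)}A^{O(D^2)}\exp\Big(O\big((D\ln K)^{2/3}(\ln A)^{1/3}\big)\Big).$$
Thus $\Gamma_K=K^{o(1)}$ for fixed $A,L,d,\alpha$, uniformly in $H$ and $\Pi$.

*Proof.* If $K<\max\{4,H^2\}$, the trivial bound $HK$ suffices. Otherwise $H^3/\varepsilon_i\le K^2$ in every phase. By Proposition 1, phase $i$ has at most $Z/\varepsilon_i^2$ episodes, where
$$Z=H^7L^{C_0D}A^{C_0\ell^2}K^{2C_0D/\ell}\ln(K|\Pi|/\delta).$$

With probability at least $1-\delta$, the conclusions of Proposition 1 hold in all phases. A best policy of $\Pi$ then always remains. After phase $i$, every remaining policy is within $4\varepsilon_i$ of it. During phase $i$, every remaining policy is therefore within $8\varepsilon_i$ of it; for $i=1$ this is trivial.

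By claim 2 of the proposition, the regret in phase $i$ averages at most $9\varepsilon_i$ per episode. The only exception is a pair interrupted at episode $K$, which costs at most $H$. After the last phase, each episode costs at most $8H/\sqrt K$. Summing two geometric series,
$$\mathrm{Regret}_\Pi(K)\le9\sum_i\min\{K\varepsilon_i,Z/\varepsilon_i\}+9H\sqrt K\le36\sqrt{KZ}+9H\sqrt K.$$
The factor $\ln K\le\ell K^{1/\ell}$ is absorbed by enlarging $C$. The second bound follows by substituting $\ell$. ∎

We now return to the setting of [4]. Applying (1) to grid policies gives the following.

**Corollary 1.** Let $\Pi_n$ be the class of policies that are constant, at each step, on the cubes of a grid of side $1/n$. For every $n$, with probability at least $1-\delta$,
$$\mathrm{Regret}(K)\le K\Big(J^*-\max_{\pi\in\Pi_n}J(\pi)\Big)+\Gamma_KH^{7/2}\sqrt{K\big(Hn^d\ln A+\ln(1/\delta)\big)}.$$

No unbiased sampling is assumed. The first term is the actual loss of the best grid policy, with coefficient one. It vanishes whenever a grid policy is optimal, however badly that grid approximates the dynamics.

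**Corollary 2.** Suppose also that $|r_h(s,a)-r_h(s',a)|\le L|s-s'|^\alpha$. Suppose some policy $\pi^*$, optimal at every state and step, has all its components in a known class of Natarajan dimension $v\ge1$. Then, with probability at least $1-\delta$, one can achieve
$$\mathrm{Regret}(K)\le H^4K^{1/2+o(1)}\sqrt{v\ln(1/\delta)}.$$

*Proof.* We may assume $H\le K$. The Bellman equation shows that $Q_h^*(\cdot,a)$ is $\alpha$-Hölder with constant $LH$. Put $n=\lceil(2LH^2K)^{1/\alpha}\rceil$, and let $[s]$ be the centre of the grid cube containing $s$.

The action $\pi_h^*([s])$ loses at most $2LHn^{-\alpha}$ in $Q_h^*(s,\cdot)$. The rounded policy therefore loses at most $1/K$ in total.

By Natarajan's lemma [21, Lemma 29.4], a class of Natarajan dimension $v$ with $A$ labels has at most $(n^dA^2)^v$ restrictions to $n^d$ points. Apply Theorem 1 and (1) to the class of all rounded policies, for which $\ln|\Pi|\le Hv\ln(n^dA^2)$. ∎

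**Remark 1.** On $[0,1]$, policies made of at most $v$ intervals with unknown endpoints have Natarajan dimension at most $v$. Under the two continuity assumptions of [4], an optimal policy with boundedly many intervals thus gives exponent $1/2$ in place of $2/3$. The same holds in any dimension for linear decision rules and for decision trees of bounded size.

**Remark 2.** Suppose the functions $Q_h^*(\cdot,a)-Q_h^*(\cdot,1)$ lie in a known class with uniform covering numbers $\mathcal C(t)$. The greedy policies of a $t$-net satisfy $\ln|\Pi|\le HA\ln\mathcal C(t)$, and one of them loses at most $2Ht$.

For a Hölder ball of any order $\beta>0$, we have $\ln\mathcal C(t)=O(t^{-d/\beta})$ [22]. The regret is then $K^{(\beta+d)/(2\beta+d)+o(1)}$, with polynomial dependence on $H$. This is the minimax exponent for smooth contextual bandits without a margin condition [23]. The transitions need not share the smoothness $\beta$.

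## VI. Lower Bounds

The factor $\sqrt{K\ln|\Pi|}$ is already needed for contextual bandits, the case $H=1$. We show that the dimension cannot also be removed from the leading constant.

**Theorem 2.** Let $L\ge8$ and $H=\lfloor D\log_A(L/8)\rfloor+\lceil D\rceil$. Let $\Pi$ consist of the $A^H$ fixed action sequences. For all sufficiently large $K$ and every algorithm, there is an MDP satisfying Assumption 1, with Hölder rewards and an optimal policy in $\Pi$, such that
$$\mathbb E\,\mathrm{Regret}_\Pi(K)\ge\frac1{24\sqrt A}\Big(\frac{L\sqrt A}8\Big)^{D/2}\sqrt K .$$

*Proof.* At step $h$, choose a point $s_{h,w}$ for each action word $w$ of length $h-1$, and one further point $\bot_h$. A grid with $\lceil A^{h/d}\rceil$ points per side lets us place them at mutual distance at least $A^{-h/d}$. Put
$$b_h=\min\{1,\tfrac L8A^{-h/D}\},\qquad f_{h,w}(s)=\big(b_h-\tfrac L4|s-s_{h,w}|^\alpha\big)_+ .$$
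For fixed $h$, these functions are positive on disjoint sets and vanish at $\bot_h$.

Episodes start at the point of the empty word. For $h<H$, action $a$ moves from $s$ to $s_{h+1,wa}$ with probability $f_{h,w}(s)$, and to $\bot_{h+1}$ with the remaining probability. The transition laws at $s$ and $s'$ differ by at most
$$2\sum_w|f_{h,w}(s)-f_{h,w}(s')|\le L|s-s'|^\alpha,$$
because at most two terms are nonzero.

For a word $v=wa^*$ of length $H$, define the MDP $\mathcal M_v$ as follows. Rewards before step $H$ are zero. The last reward is Bernoulli with mean
$$\tfrac12+\min\{g,f_{H,w}(s)\}\,\mathbf 1\{a=a^*\},$$
where
$$b=\prod_{h<H}b_h,\qquad g=\frac18\sqrt{\frac{A^H}{bK}}.$$
Take $K$ so large that $g\le\min\{b_H,1/4\}$. The sequence $v$ is optimal and has value $1/2+bg$.

Condition on the algorithm's random seed. In each episode, its actions along the path that avoids the points $\bot_h$ form a word determined by earlier episodes. Let $T_v$ count the episodes in which this word is $v$. The regret in $\mathcal M_v$ is $bg(K-T_v)$.

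Let $\mathbb E_0$ refer to the MDP with $g=0$. The relative entropy of its law of observations from that of $\mathcal M_v$ is
$$-\tfrac12\ln(1-4g^2)\,b\,\mathbb E_0T_v\le\tfrac83bg^2\,\mathbb E_0T_v.$$
Since $\sum_vT_v=K$, Pinsker's and Jensen's inequalities give
$$\frac1{A^H}\sum_v\mathbb E_vT_v\le\frac K{A^H}+K\sqrt{\frac{4bg^2K}{3A^H}}\le\frac{2K}3 .$$
After averaging over the seed, some $v$ has expected regret at least $bgK/3=\sqrt{A^HbK}/24$.

Finally, put $h_0=\lfloor D\log_A(L/8)\rfloor$. Then $b_h\ge A^{-(h-h_0)_+/D}$, so $b\ge A^{-\lceil D\rceil/2}$. Hence
$$A^Hb\ge A^{h_0+D/2}\ge A^{-1}(L\sqrt A/8)^D.\qquad∎$$

**Remark 3.** Total variation cannot be replaced by the Wasserstein distance in Theorem 1. Number the actions $1,\dots,A$. The deterministic dynamics $s\mapsto(s+a-1)/A$ are contracting, but from $s=0$ they record the entire action word. Place the extra reward at one final pair. The argument above, with $b=1$, gives regret at least $A^{H/2}\sqrt K/24$ for every $H$ and all $K\ge A^H$.

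## VII. Conclusion

We have shown that, with Hölder continuous transitions, a learner can compete with any finite policy class at the contextual bandit rate, up to a factor polynomial in $H$ and subpolynomial in $K$. The non-Markov behaviour of a discretization therefore does not affect the optimal exponent of the regret.

The result has four limitations. Initial states must be independent and identically distributed. The algorithm enumerates pairs of policies, so it is not efficient for exponentially large classes. The factor $\Gamma_K$ is larger than polylogarithmic, so for fixed $H$ plain importance sampling is eventually better. Finally, the constant $A^{O(D^2)}$ exceeds the lower bound $A^{\Omega(D)}$. Whether these limitations can be removed remains open.
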